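# A short proof of Doob's theorem for semiparametric linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Choi and Ramamoorthi proved that, in linear regression with a fixed design and an unknown symmetric error density, every prior has a posterior that is consistent at almost every parameter value. We give a simpler proof. Two limits of sample medians return the slope and the intercept exactly, and the residuals are then the errors themselves. The argument needs no descriptive set theory, no separation into cases and no condition on the error density at the origin. As a supplement, we find the exact condition on the design under which the theorem holds.

## Contents

1. Introduction
2. Preliminaries
3. Recovery and consistency
4. Doob's theorem for linear regression
5. The condition on the design

## 1. Introduction

Suppose that we observe

$$Y_i=\alpha+\beta x_i+\epsilon_i,\qquad i=1,2,\ldots, \tag{1.1}$$

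where the $x_i$ are known constants and the $\epsilon_i$ are i.i.d. with an unknown density $f$, symmetric about 0. A prior $\Pi$ is placed on $\theta=(\alpha,\beta,f)$. We ask whether the posterior concentrates around the true $\theta$ for all $\theta$ outside a $\Pi$-null set.

For identifiable i.i.d. models, Doob [4] showed that the answer is yes, whatever the prior. His proof combines martingale convergence with the fact that the parameter is a measurable function of the infinite sample. The second ingredient is the harder one. The detailed account of Miller [6], for instance, obtains it from the Lusin–Souslin theorem.

In the model (1.1) the observations are not identically distributed. Amewou-Atisso et al. [1] proved consistency at a given parameter value under support conditions on the prior. The analogue of Doob's theorem, for arbitrary priors, is Theorem 7.7 of Choi and Ramamoorthi [3], and this is the result of their paper that we treat. It is the reference given for fixed designs in the recent work of Sun and Fong [10], and we know of no other proof of it.

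The proof in [3] attaches to each $\theta$ a set of sample sequences defined by three families of frequency conditions. These sets are shown to be disjoint by contradiction, with cases according to the signs of the differences between two intercepts and between two slopes. This defines $\theta$ implicitly as a function of the data. Its measurability comes from the theorem that a function with a Borel graph is Borel.

We instead write the function down. Subtracting two responses removes the intercept and leaves a symmetric error, so that a limiting median gives the slope. Since the whole sequence of observations is available, the slope is obtained exactly, and it can be removed without any estimation error to control. The same median then gives the intercept, and the residuals give $f$. Explicit formulas make both the disjointness argument and the graph theorem unnecessary.

The ingredients are classical. The median of slopes over disjoint pairs is the "incomplete method" of Theil [11]; see Peng, Wang and Wang [7] for strong consistency of the related Theil–Sen estimator. Medians of pairwise averages are those of Hodges and Lehmann [5]. The passage from recovery to consistency is Doob's, and we phrase it through zero-one sets, in the spirit of Breiman, Le Cam and Schwartz [2]. Our contribution is to combine these into a direct proof.

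Section 2 fixes the notation. Section 3 proves the two tools we need, and Section 4 proves the theorem. The only limit theorems used up to that point are the strong law for i.i.d. indicators and Lévy's zero-one law. Section 5, on which the main proof does not depend, gives the exact condition on the design.

## 2. Preliminaries

Let $\mathcal F$ be any family of Lebesgue densities symmetric about 0, with densities that agree almost everywhere identified. In [3], $\mathcal F$ consists of those that are also continuous and positive at 0. Write $P_f$ for the distribution with density $f$. We give $\Theta=\mathbb R^2\times\mathcal F$ the separable metric

$$|\alpha-\alpha'|+|\beta-\beta'|+\|f-f'\|_1 .$$

Let $\mathcal R$ be the countable family of finite unions of intervals with rational endpoints. The Borel $\sigma$-field $\mathcal B$ of $\Theta$ is generated by the functions

$$\alpha,\qquad \beta,\qquad P_f(B)\quad(B\in\mathcal R). \tag{2.1}$$

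Indeed, these functions are continuous, and every ball is measurable with respect to them because $\|f-g\|_1=2\sup_{B\in\mathcal R}|P_f(B)-P_g(B)|$.

The functions (2.1) remain continuous if $\mathcal F$ is given the weak topology. That topology therefore has the same Borel sets and the same priors, and fewer neighborhoods. Thus our results cover weak consistency as well as $L_1$, or equivalently Hellinger, consistency.

Let $P_\theta$ be the law of $\mathbf Y=(Y_1,Y_2,\ldots)$ under (1.1). For a prior $\Pi$ on $\mathcal B$, let $\lambda(d\theta,d\mathbf y)=\Pi(d\theta)P_\theta(d\mathbf y)$ be the joint law, and fix any version $\Pi(\cdot\mid Y_1,\ldots,Y_n)$ of the posterior.

**Definition 2.1.** The posterior is *consistent at* $\theta$ if, $P_\theta$-almost surely, $\Pi(U\mid Y_1,\ldots,Y_n)\to1$ for every open set $U$ containing $\theta$.

**Definition 2.2.** A function $h:\Theta\to\mathbb R$ is *recoverable* if there is a Borel function $T:\mathbb R^\infty\to\mathbb R$ such that $T(\mathbf Y)=h(\theta)$ a.s. $P_\theta$, for every $\theta$.

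We use Lévy's zero-one law [12, Theorem 14.2] in the following form. For any random sequence $\mathbf Y$ and any Borel set $D\subset\mathbb R^\infty$,

$$\Pr(\mathbf Y\in D\mid Y_1,\ldots,Y_n)\to I_D(\mathbf Y)\quad\text{a.s.}$$

## 3. Recovery and consistency

We begin with Doob's martingale argument.

**Proposition 3.1.** *If the functions (2.1) are recoverable, then for every prior $\Pi$ the posterior is consistent at $\Pi$-almost every $\theta$.*

*Proof.* Consider the sets $C\in\mathcal B$ for which there is a Borel set $D\subset\mathbb R^\infty$ with

$$I_D(\mathbf Y)=I_C(\theta)\quad\text{a.s. }P_\theta,\ \text{for every }\theta .$$

They form a $\sigma$-field, since complements and countable unions can be taken on both sides. If $T$ recovers one of the functions $h$ in (2.1), then $C=\{h\le t\}$ is such a set, with $D=\{T\le t\}$. Hence every $C\in\mathcal B$ is such a set, and Lévy's law gives

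$$\Pi(C\mid Y_1,\ldots,Y_n)=\lambda(\mathbf Y\in D\mid Y_1,\ldots,Y_n)\to I_D(\mathbf Y)=I_C(\theta)\quad\text{a.s. }\lambda .$$

By Fubini's theorem, for $\Pi$-almost every $\theta$ this convergence holds a.s. $P_\theta$ simultaneously for all $C$ in a countable base of $\Theta$. Every open $U\ni\theta$ contains a basic set $C\ni\theta$, so the posterior is consistent at each such $\theta$. □

For a real sequence $(z_k)$, define

$$M(z_k)=\lim_{n\to\infty}\operatorname{median}(z_1,\ldots,z_{2n+1}),$$

with the value 0 when there is no finite limit. This is a Borel function of the sequence.

**Lemma 3.2.** *Let $U_1,V_1,U_2,V_2,\ldots$ be i.i.d. real random variables, and let $c\in\mathbb R$ and $d_k\ge\delta>0$ be constants. Then*

$$M\left(c+\frac{U_k-V_k}{d_k}\right)=c\quad\text{a.s.}$$

*Proof.* Fix $t>0$. Some interval of length $t\delta$ has positive probability under the common law, so $\Pr(|U_1-V_1|\le t\delta)>0$. Since $U_1-V_1$ is symmetric,

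$$\Pr(U_1-V_1>t\delta)<\tfrac12 .$$

The $k$th term of the sequence can exceed $c+t$ only if $U_k-V_k>t\delta$. By the strong law, almost surely, for all large $n$ fewer than half of the first $2n+1$ terms exceed $c+t$, so their median is at most $c+t$. In the same way it is eventually at least $c-t$. Now let $t$ run through $1,\frac12,\frac13,\ldots$. □

## 4. Doob's theorem for linear regression

The design condition of [3] is the following.

**Assumption A.** For some $a>0$, infinitely many $x_i$ exceed $a$ and infinitely many are less than $-a$.

**Theorem 4.1.** *Suppose that Assumption A holds in the model (1.1). Then every prior $\Pi$ on $\Theta$ has a posterior that is consistent at $\Pi$-almost every $(\alpha,\beta,f)$.*

*Proof.* Let $i_1<i_2<\cdots$ be the indices with $x_i>a$, and let $j_1<j_2<\cdots$ be those with $x_j<-a$. These indices are all distinct, and $d_k=x_{i_k}-x_{j_k}\ge2a$. Define the following Borel functions of $\mathbf Y$:

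$$\hat\beta=M\left(\frac{Y_{i_k}-Y_{j_k}}{d_k}\right),\qquad Z_i=Y_i-\hat\beta x_i,\qquad \hat\alpha=M\left(\frac{Z_{2k-1}+Z_{2k}}{2}\right).$$

Fix any $\theta=(\alpha,\beta,f)$ and work under $P_\theta$.

*The slope.* We have

$$\frac{Y_{i_k}-Y_{j_k}}{d_k}=\beta+\frac{\epsilon_{i_k}-\epsilon_{j_k}}{d_k},$$

so $\hat\beta=\beta$ a.s. by Lemma 3.2.

*The intercept.* It follows that, almost surely, $Z_i=\alpha+\epsilon_i$ for all $i$, and so

$$\frac{Z_{2k-1}+Z_{2k}}2=\alpha+\frac{\epsilon_{2k-1}-(-\epsilon_{2k})}{2}.$$

Since $f$ is symmetric, $\epsilon_1,-\epsilon_2,\epsilon_3,-\epsilon_4,\ldots$ are i.i.d. Lemma 3.2 gives $\hat\alpha=\alpha$ a.s.

*The error law.* Almost surely $Z_i-\hat\alpha=\epsilon_i$ for all $i$. By the strong law, for each $B\in\mathcal R$,

$$\limsup_{n\to\infty}\frac1n\sum_{i=1}^n I_B(Z_i-\hat\alpha)=P_f(B)\quad\text{a.s.}$$

All the functions (2.1) are therefore recoverable, and Proposition 3.1 applies. □

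Taking $\mathcal F$ to be the symmetric densities that are continuous and positive at 0 gives Theorem 7.7 of [3].

**Remark 4.1.** Assumption A served only to supply infinitely many disjoint pairs of indices whose gaps $d_k$ are bounded away from 0. Such pairs exist whenever $(x_i)$ is not a Cauchy sequence. The same proof thus covers every design that has no finite limit, for example $x_i=i$, or a design alternating between 0 and 1.

## 5. The condition on the design

Choi and Ramamoorthi [3, Example 7.6] used a result of Shepp [8] to show that the theorem fails for normal errors when $\sum x_i^2<\infty$. We show that, up to a shift of the design, this is the only obstruction. Conditions of the same type govern the consistency of least squares estimates; see Wu [13]. Here no moments are assumed.

We need Kolmogorov's criterion [9, Chapter IV, §3]. If $W_k$ are independent, $0<v_k\uparrow\infty$ and $\sum\operatorname{Var}(W_k)/v_k^2<\infty$, then $v_n^{-1}\sum_{k\le n}(W_k-EW_k)\to0$ a.s.

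**Theorem 5.1.** *The conclusion of Theorem 4.1 holds if*

$$\sum_i(x_i-c)^2=\infty\quad\text{for every }c\in\mathbb R. \tag{5.1}$$

*If $\mathcal F$ contains the standard normal density $\phi$, then (5.1) is also necessary.*

*Proof.* *Sufficiency.* By Remark 4.1 we may assume that $x_i\to c\in\mathbb R$. Only the slope needs a new argument, since the other two steps in the proof of Theorem 4.1 make no assumption on the design.

Choose disjoint pairs successively. Let $i_k$ be the least unused index with $x_{i_k}\ne c$, and let $j_k$ be an unused index with $|x_{j_k}-c|\le|x_{i_k}-c|/2$. The gaps $d_k=|x_{i_k}-x_{j_k}|$ are positive and bounded, and

$$5d_k^2\ge(x_{i_k}-c)^2+(x_{j_k}-c)^2 .$$

Every index with $x_i\neq c$ is eventually used, so $v_n=\sum_{k\le n}d_k^2\to\infty$ by (5.1). Relabel within each pair so that $d_k=x_{i_k}-x_{j_k}$.

Fix $\theta$, and put $G(u)=P_\theta(|\epsilon_1-\epsilon_2|\le u)$. Take an interval, of length $\ell$ say, with $P_f$-probability at least $1/2$. For $u>0$, cover it by $N\le(\ell+u)/u$ disjoint intervals of length $u$, with probabilities $p_1,\ldots,p_N$. By the Cauchy–Schwarz inequality,

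$$G(u)\ge\sum_r p_r^2\ge\frac1{4N}\ge\frac{u}{4(\ell+u)}. \tag{5.2}$$

For rational $q$, consider the weighted sign statistic

$$S_n(q)=\sum_{k\le n}d_k\operatorname{sgn}\bigl(qd_k-(Y_{i_k}-Y_{j_k})\bigr).$$

Its terms are independent. The $k$th has variance at most $d_k^2$ and mean $\operatorname{sgn}(q-\beta)\,d_k\,G(|q-\beta|d_k)$. Since $d_k^2/v_k^2\le1/v_{k-1}-1/v_k$ for $k\ge2$, Kolmogorov's criterion gives

$$\frac{S_n(q)-ES_n(q)}{v_n}\to0\quad\text{a.s.}$$

For $q\ne\beta$, (5.2) and the boundedness of $(d_k)$ show that $ES_n(q)/v_n$ has the sign of $q-\beta$ and is bounded away from 0. So, almost surely, $S_n(q)\to+\infty$ for every rational $q>\beta$ and $S_n(q)\to-\infty$ for every rational $q<\beta$. Hence $\beta$ is recovered by the Borel function

$$\hat\beta=\inf\{q\in\mathbb Q: S_n(q)\to+\infty\},$$

set equal to 0 when the infimum is not finite.

*Necessity.* Suppose that $b_i=x_i-c$ is square summable. Let $\Pi$ give mass $1/2$ to each of $\theta_0=(0,0,\phi)$ and $\theta_1=(-c,1,\phi)$. The logarithm of the posterior odds of $\theta_1$ against $\theta_0$ is

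$$\sum_{i\le n}b_iY_i-\frac12\sum_{i\le n}b_i^2 .$$

Under $P_{\theta_0}$ this has bounded mean and variance, so it cannot tend to $-\infty$ almost surely. The posterior is therefore inconsistent at $\theta_0$, a point of prior mass $1/2$. □
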